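# Exact convergence criteria for asynchronous iterations with bounded delays: consistent linear systems and networks of paracontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chazan and Miranker (Linear Algebra Appl. 2 (1969) 199–222) found the criterion $\rho(|T|)<1$ for the asynchronous solution of a nonsingular system $x=Tx+f$. For singular systems, Lubachevsky and Mitra (J. ACM 33 (1986) 130–150) and Pott (Linear Algebra Appl. 283 (1998) 1–33) gave sufficient conditions. We determine all real matrices $T$ for which every asynchronous iteration for a consistent system converges, assuming that the delays are bounded and that each update uses the current value of its own component. If the gaps between the updates of each component are bounded, the criterion is algebraic. If each component is merely updated infinitely often, two further conditions appear, one of them a finite game on the sign pattern of $T$. Deciding convergence is then coNP-complete for irreducible stochastic matrices with positive diagonal. For the same schedules, the game identifies the strongly connected networks on which every pool of continuous finite-dimensional paracontractions with a common fixed point converges. The main step shows that these networks force a form of Pott's confluence on every schedule.

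*Keywords:* Asynchronous iterations; Singular linear systems; Paracontractions; Confluence

## 1. Introduction

In Ref. [13] Pott investigates, among other schemes, the asynchronous iteration

$$
x_i(j+1):=\begin{cases}G_i\big(x_1(s^1(j)),\dots,x_n(s^n(j))\big)&\text{if } i=p_j,\\ x_i(j)&\text{otherwise,}\end{cases}\qquad j=0,1,\dots \tag{1}
$$

One may picture $n$ processors, of which the $i$th owns the component $x_i$. At step $j$, processor $p_j$ overwrites its component, using values of the others that may be out of date. We assume throughout that the delays $j-s^l(j)$ are bounded, that every processor acts infinitely often, and that a processor uses the current value of its own component. The iteration is *regulated* if the gaps between the updates of each component are also bounded.

For $G(x)=Tx+f$, Chazan and Miranker [6] proved convergence when $\rho(|T|)<1$ and gave a counterexample when $\rho(|T|)\ge1$. As Pott observes, their result presupposes that $I-T$ is nonsingular. Their model also lets a processor use old values of its own component. It therefore does not say which singular systems, such as those for the stationary vector of a Markov chain, can be solved by (1).

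For regulated iterations, sufficient conditions are known. Lubachevsky and Mitra [11] treated irreducible nonnegative matrices with a positive diagonal entry. Tseng, Bertsekas and Tsitsiklis [15] treated damped iterations for irreducible weakly diagonally dominant systems. Pott [13] included reducible nonnegative matrices. He used the paracontractions of Elsner, Koltracht and Neumann [8] and a coupling property of the schedule, which he called confluence. See also Refs. [2,14], and Ref. [1] for recent work on update orders for Markov chains. We know of no earlier necessary and sufficient condition for general $T$. We give one for regulated iterations and one for the arbitrary update orders of Ref. [6].

Section 2 fixes the notation. In Section 3 we ask which networks force confluence, however the processors are scheduled. The answer is a game in which the vertices carry two colours. If the network has a loop and the game cannot cycle, any two values that are available at the same time have a common ancestor a bounded number of generations back. That ancestor may lie arbitrarily far back in time.

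In Section 4 we deduce that these are exactly the strongly connected networks on which all continuous paracontracting pools with a common fixed point converge. The general results of Refs. [9,13] require coupling within time intervals of bounded length, and we do not. A corollary concerns the singular nonlinear M-equations proposed at the end of Ref. [13].

Section 5 contains the two criteria for arbitrary real matrices, Theorems 5.1 and 5.2. The first can be checked by Gaussian elimination, whereas the second is coNP-hard. Blondel and Olshevsky [5] obtained a combinatorial criterion and a hardness result for arbitrary products from a finite set of stochastic matrices. Their criterion does not apply here, because it does not allow for the requirement that every factor occurs infinitely often. The idea of treating a long repetition as a single move is known from probabilistic automata [10], and the counting in Lemma 3.2 is familiar from marked graphs [7].

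## 2. Schedules and their graphs

Let $\Gamma$ be a directed graph on $V=\{1,\dots,n\}$, with loops allowed. An arc $(i,l)$ means that $i$ *reads* $l$. We write $N(i)$ for the set of vertices read by $i$, and assume that $G_i$ depends only on these components. Each arc has a sign $\varepsilon_{il}=\pm1$, which is $+1$ unless signs are specified. The graph $\Gamma(T)$ of a real matrix has the arcs with $t_{il}\neq0$, and $\varepsilon_{il}=\operatorname{sign}t_{il}$. We use the Perron–Frobenius theorem [3] freely.

**Definition 2.1.** A *schedule* with delay bound $s$ consists of indices $p_j\in V$ and integers $s^l(j)$, for $j\ge0$ and $l\in V$, such that

$$
j-s\le s^l(j)\le j,\qquad s^{p_j}(j)=j,
$$

and every index occurs infinitely often among the $p_j$. It is *regulated*, with constant $c$, if every index occurs among any $c$ consecutive $p_j$. An *iteration* is the sequence (1) for some schedule, with any delay bound $s$ and any initial vectors $x(-s),\dots,x(0)$. Its *window* at time $j$ is $X(j)=(x(j-s),\dots,x(j))$.

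All the divergent iterations constructed below use only the initial vector $x(0)$. The next definition describes the graph of an iteration, as in Ref. [13].

**Definition 2.2.** The entry $x_l(k)$ is *produced* by the last step $g<k$ with $p_g=l$, if there is one. A step is *present* at time $j$ if it produced an entry of $X(j)$. For $l\in N(p_j)$, the *$l$-parent* of step $j$ is the step that produced $x_l(s^l(j))$.

A walk of length $k\ge0$ in $\Gamma$ starting at $p_j$ leads, through successive parents, to an *ancestor of depth $k$* of $j$. If $j$ is given a colour $\kappa=\pm1$, this ancestor *inherits* $\kappa$ times the product of the signs along the walk.

We divide time into *rounds* $[J_r,J_{r+1})$ by setting $J_0=0$ and

$$
J_{r+1}:=s+\min\{j:\ \{p_{J_r},\dots,p_{j-1}\}=V\}.
$$

For $j\ge J_{r+1}$, all entries of $X(j)$ are produced by steps $\ge J_r$. Hence, for $j\ge J_{K+1}$, all ancestors of depth at most $K$ of the steps present at time $j$ exist.

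## 3. A criterion of confluence

In this section $\Gamma$ is strongly connected.

**Definition 3.1.** A *position* is a vector $\sigma\in\{\pm1\}^n$, and $\sigma_i$ is the *colour* of $i$. An arc $(i,l)$ is *satisfied* if $\sigma_i=\varepsilon_{il}\sigma_l$. There are two kinds of moves.

(i) A *slow move* recolours a proper subset $B$ of $V$ so that all arcs starting in $B$ are satisfied afterwards. Vertices of $B$ may keep their colours.

(ii) A *fast move* is a finite sequence of single recolourings. Vertex $i$ may take the colour $\kappa$ if every $l\in N(i)\setminus\{i\}$ has had the colour $\varepsilon_{il}\kappa$ at some time since the start of this move. If $i$ has a loop, its current colour must also be $\varepsilon_{ii}\kappa$.

A *closed play* is a finite sequence of moves that returns to its starting position and changes some colour on the way.

The existence of a closed play can be decided by a finite search. In a closed play *every* vertex changes colour. Indeed, a vertex that changes is given both colours, so every vertex that it reads has both colours at some time.

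The first lemma explains the rules.

**Lemma 3.1.** *Let $T$ be irreducible, with $n\ge2$ and $\rho(|T|)=1$, and let $G(x)=Tx$.*

*(i) If no $t_{ii}$ is positive, some regulated iteration diverges.*

*(ii) If $\Gamma(T)$ admits a closed play, some iteration diverges.*

**Proof.** (i) Write $T=T^+-T^-$ with $T^++T^-=|T|$. Since $T^+$ has zero diagonal, the recursion

$$
y(r+1)=T^+y(r-1)-T^-y(r), \tag{2}
$$

carried out one component at a time, is a regulated iteration. Let $u>0$ satisfy $u^{\mathsf T}|T|=u^{\mathsf T}$. The numbers $h(r)=u^{\mathsf T}y(r)-u^{\mathsf T}T^+y(r-1)$ satisfy $h(r+1)=-h(r)$, so the iteration diverges if $h(1)\ne0$. Choose $y(0)=x(0)$ with $Tx(0)\neq x(0)$. For $y(1)$ we may take either $y(0)$ or the result of one update that changes a component. One of these choices gives $h(1)\neq0$.

(ii) After a positive diagonal scaling, $|T|$ is stochastic. Started at a position, the iteration can perform a fast move exactly, with delays bounded by the length of the move. For a slow move on $B$, the new position solves the equations with indices in $B$. As $\rho(|T_{BB}|)<1$, Gauss–Seidel sweeps through $B$ converge to that position [6].

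Repeat the closed play forever, performing the $m$th slow move with error at most $2^{-m-1}$. All steps are nonexpansive in the maximum norm of the window, so the accumulated error is at most $1/2$. Every component is then infinitely often $\ge1/2$ and infinitely often $\le-1/2$. ∎

When all loops are present, as in a damped iteration, the game has a simple solution. For $\theta\in\mathbb R^n$, define the *lag* of an arc $(i,l)$ as the number in $[0,2)$ congruent to $\theta_i-\theta_l$ modulo 2. Call $\theta$ a *rotation* if all lags are less than 1 and not all are 0.

**Lemma 3.2.** *Let all arcs be positive and let every vertex have a loop. Then $\Gamma$ admits a closed play if and only if it has a rotation.*

**Proof.** Given a rotation, put $\sigma_i(t)=(-1)^{\lfloor t-\theta_i\rfloor}$. When $i$ changes colour, every $l\in N(i)$ has the new colour of $i$, because the lag is less than 1. The two ends of an arc with positive lag never change together. So $\sigma(t)$, $0\le t\le2$, is a closed play of slow moves.

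Conversely, fast moves change nothing here, so we may assume that a closed play consists of $P$ slow moves. Repeat it periodically, numbering the moves by the integers. If $t<t'$ are consecutive changes of $i$, every $l\in N(i)$ changes in $(t,t']$. Thus $l$ changes at least as often per period as $i$. By strong connectivity all vertices change equally often, so $l$ changes exactly once in each such interval.

Let $\tau_i\in\{1,\dots,P\}$ be the first change of $i$ after move 0. Put $\theta_i=\tau_i/(P+1)$ if the new colour is $+1$, and add 1 otherwise. If $\tau_l\le\tau_i$, the new colours of $i$ and $l$ agree, and the lag of $(i,l)$ is $(\tau_i-\tau_l)/(P+1)$. If $\tau_l>\tau_i$, they differ, and the lag is $1-(\tau_l-\tau_i)/(P+1)$. All lags are therefore less than 1. No slow move changes every vertex, so the $\tau_i$ are not all equal and some lag is positive. ∎

**Example 3.1.** A directed triangle with loops has a rotation with lags $2/3$. Hence the theorem of Ref. [11] fails for general update orders, even without delays. For related oscillations among three processors, see Ref. [4, Chapter 7].

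**Example 3.2.** Suppose that all arcs are positive, that there is a loop, and that the pairs of vertices reading each other form a connected graph on $V$. Then there is no closed play.

To see this, repeat a closed play periodically. Let $i$ be a vertex that never changes in a fast move, for instance one with a loop, and let $i$ and $l$ read each other. Any change of either vertex leaves the two with equal colours. By periodicity they always agree, so $l$ never changes in a fast move either. Consequently all vertices always agree, and all change in one slow move. This is not allowed.

**Example 3.3.** Fast moves can matter. Let $N(1)=N(3)=\{1,2\}$ and $N(2)=\{3\}$. This graph has no rotation. However, a slow move leads from $(-,+,-)$ to $(+,+,-)$, and a fast move then leads to $(+,-,+)$. Repeating both with the colours reversed closes the play.

We now show that Lemma 3.1 describes the only obstructions.

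**Theorem 3.1.** *Let $\Gamma$ be strongly connected, with a positive loop and no closed play. For every $s$ there is a $K$ with the following property. Take any schedule with delay bound $s$, any time $j\ge J_{K+1}$, and any steps $a,a'$ present at time $j$, possibly equal. Give them colours $\kappa,\kappa'$. Then at least one of the following holds.*

*(i) Some position $\sigma$ satisfies all arcs and has $\sigma_{p_a}=\kappa$ and $\sigma_{p_{a'}}=\kappa'$.*

*(ii) Some step inherits both colours, as an ancestor of depth at most $K$ of $a$ or $a'$.*

*For regulated schedules with a given constant $c$, this is true without the assumption on closed plays.*

If all arcs are positive, the choice $\kappa=-\kappa'$ excludes (i). The theorem then says that $a$ and $a'$ have a common ancestor of depth at most $K$.

**Proof.** The regulated case is the argument of Ref. [13, Theorem 5.2(v)] with signs. Let $i_0$ have a positive loop, and pass the colours from $p_a$ and $p_{a'}$ along all walks in $\Gamma$. If no vertex receives both colours, (i) holds. Otherwise $i_0$ receives both, along walks of length less than $2n$. The corresponding ancestors are updates of $i_0$ among the last $2n(s+c)$ steps before $j$. The later one passes its colour to the earlier one along the loop. Thus (ii) holds with $K=2n(s+c+1)$.

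For the main assertion, suppose that there is a counterexample for every $K$. We construct a closed play in four parts.

**I. A limiting schedule.** Passing to a subsequence, we may assume that $p_a,p_{a'},\kappa,\kappa'$ do not depend on $K$. A choice of $a$ or $a'$, together with a walk, specifies an ancestor for all large $K$. By a diagonal argument, we may assume that the order relation between any two such ancestors is eventually constant.

Identify those that are eventually equal. This gives a linearly ordered set $E$ of *events*. Each event has a vertex, and it has a unique colour because (ii) fails. Add a symbol $\omega$ above all events, standing for the time $j$. Call $(g,e)$ a *read* if $g$ is a parent of $e$, or if $g\in\{a,a'\}$ and $e=\omega$. The following properties pass to the limit.

(A) An event $e$ of vertex $i$ and colour $\kappa$ has, for each $l\in N(i)$, a parent $g<e$ of vertex $l$ and colour $\varepsilon_{il}\kappa$. If $l=i$, no event of $i$ lies between $g$ and $e$. Every event is joined to $\omega$ by a finite chain of reads.

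(B) If $(g,e)$ is a read, $g<h<e$, and $h$ has the same vertex as $g$, then $[h,e)$ contains at most $s$ events.

By (A) and strong connectivity, every event has infinitely many ancestors of each vertex. By (B), at most $s$ events of the vertex of $g$ lie strictly inside a read $(g,e)$.

**II. Only finitely many colour changes lie above any event.** Call an increasing sequence of events of one vertex *alternating* if its colours alternate. We claim that the alternating sequences above a given event have bounded length. By (A), it suffices to consider an interval $(g,e]$ belonging to a read.

Suppose that $i$ has arbitrarily long alternating sequences in $(g,e]$, and let $l\in N(i)$. Keep every $(2s+1)$th term of such a sequence. We obtain an alternating sequence $b_1<b_2<\cdots$ with more than $s$ events in each $[b_k,b_{k+1})$. Let $g_k$ be the $l$-parent of $b_k$. The colours of the $g_k$ alternate.

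If $g_{k+1}<g_k$, then (B) fails for the read $(g_{k+1},b_{k+1})$ and $h=g_k$. So the $g_k$ increase. If $g_3\le b_1$, then (B) fails for the read $(g_2,b_2)$ and $h=g_3$. So $g_3,g_4,\dots$ lie in $(g,e]$.

Thus $l$ also has arbitrarily long alternating sequences in $(g,e]$. By strong connectivity, so does the vertex of $g$. But that vertex has at most $s+1$ events there. This proves the claim.

The events of each vertex therefore split into *runs*, that is, maximal stretches of one colour. Only finitely many runs lie above any event.

**III. Every vertex has infinitely many runs.** The argument of Part II, applied in all of $E$, shows that if one vertex has infinitely many runs, then all do.

Suppose that all have finitely many, and let $\sigma_i$ be the colour of the earliest run of $i$. Below some event, all events are coloured according to $\sigma$. By (A), $\sigma$ satisfies all arcs.

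Let $E'$ consist of the events not coloured according to $\sigma$. This set is bounded below and closed under taking parents. It is nonempty because (i) fails. Follow a chain of reads from $\omega$ to an event below $E'$. Some read $(g,e)$ in this chain has $g$ below all of $E'$ and $e\ge e'$ for some $e'\in E'$. All proper ancestors of $e'$ lie between $g$ and $e$, and infinitely many of them have the vertex of $g$. This contradicts (B).

**IV. Construction of the play.** A *cut* is a nonempty subset $Z\subset E$ that is closed downwards. Let $\sigma_i(Z)$ be the colour of the latest run of $i$ that meets $Z$. This defines a position $\sigma(Z)$. We shall use the following fact.

(C) The $l$-parent $g$ of an event $e$ has colour $\sigma_l(Z)$ for a cut $Z$ obtained from $\{e':e'<e\}$ by removing at most $s$ events.

Indeed, let $h$ be the first event of $l$ between $g$ and $e$, or $h=e$ if there is none. By (B), the cut $Z=\{e':e'<h\}$ has the required properties.

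We say that a run *begins* at the cut formed by the events below all its members. By Parts II and III, the cuts at which runs begin form an infinite sequence $Z_1\supsetneq Z_2\supsetneq\cdots$. Put $\sigma^k=\sigma(Z_k)$ and $L_k=Z_k\setminus Z_{k+1}$. A run meets $Z$ exactly when it begins at a proper subset of $Z$. Hence

$$
\sigma(Z)=\sigma^k\qquad\text{for } Z_{k+1}\subsetneq Z\subset Z_k. \tag{3}
$$

In particular, the events of $L_k$ are coloured according to $\sigma^k$. The transition from $\sigma^{k+1}$ to $\sigma^k$ changes exactly the vertices with a run beginning at $Z_{k+1}$. Call $k$ *fast* if $L_k$ has a least element, and *slow* otherwise.

Let $k$ be slow, and let $B$ be the set of vertices with events arbitrarily low in $L_k$. It contains all vertices that change. Below any $e\in L_k$ there are infinitely many events of $L_k$. By (C) and (3), the parents of $e$ are coloured according to $\sigma^k$. So $\sigma^k$ satisfies all arcs starting in $B$. Furthermore, some read $(g,e)$ has $g\in Z_{k+1}$ and $e\notin Z_{k+1}$. By (B), the vertex of $g$ is not in $B$. Thus the transition is a slow move.

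Let $k$ be fast, and let $e$ be the least event of $L_k$. The only run beginning at $Z_{k+1}$ has $e$ as its first event, so only the vertex of $e$ changes. This vertex has no positive loop, since otherwise a parent of $e$ would lie in the same run. The vertex with a positive loop has infinitely many runs, so there are infinitely many slow indices.

For a fast $k$, let $m$ be the smallest slow index greater than $k$. The set $L_m$ is infinite. By (C) and (3), each parent of the least event of $L_k$ has a colour that its vertex has in one of $\sigma^m,\dots,\sigma^{k+1}$. A parent along a loop has the current colour, by (A). Therefore the transitions between two consecutive slow moves together form a fast move.

Finally, $\sigma^m=\sigma^{m'}$ for two slow indices $m>m'$. The moves between them form a closed play, a contradiction. ∎

## 4. Convergence theorems for networks of paracontractions

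Let $D\subset\mathbb R^d$ be closed, and let each component in (1) take values in $D$. A *pool on $\Gamma$* is a family of continuous maps $G_i:D^{N(i)}\to D$. A *common fixed point* is a point $\xi\in D$ with $G_i(\xi,\dots,\xi)=\xi$ for all $i$.

We call the pool *paracontracting* if every common fixed point $\xi$ has a norm $\|\cdot\|_\xi$ such that, for all $i$ and $Y=(y^l)_{l\in N(i)}$,

$$
\|G_i(Y)-\xi\|_\xi<\max_l\|y^l-\xi\|_\xi\qquad\text{unless all } y^l \text{ equal } G_i(Y). \tag{4}
$$

This includes the finite paracontracting pools of Ref. [13]. As for Pott's (e)-paracontractions, the norm may depend on the fixed point. In Ref. [13, Theorem 4.2], confluence is a hypothesis on the schedule. Here the network supplies it.

**Theorem 4.1.** *For a strongly connected graph $\Gamma$ with $n\ge2$ vertices, the following are equivalent.*

*(i) $\Gamma$ has a loop and admits no closed play.*

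*(ii) For every paracontracting pool on $\Gamma$ with a common fixed point, and every iteration in the sense of Definition 2.1, all components converge to the same common fixed point.*

**Proof.** The rows of a stochastic matrix with graph $\Gamma$ form a paracontracting pool on $\mathbb R$. So (ii) implies (i) by Lemma 3.1.

Assume (i). For a common fixed point $\xi$, let $M_\xi(j)$ be the largest $\|\cdot\|_\xi$-distance from $\xi$ of an entry of $X(j)$. By (4), it decreases to a limit $\lambda_\xi$. In particular, the iteration is bounded.

Consider steps $a_m\to\infty$, all with the same index $i$, whose results converge to a point $\eta$ with $\|\eta-\xi\|_\xi=\lambda_\xi$. Any accumulation point $Y$ of their arguments satisfies $G_i(Y)=\eta$ and $\max_l\|y^l-\xi\|_\xi\le\lambda_\xi$. By (4), $Y=(\eta,\dots,\eta)$. So $\eta$ is a fixed point of $G_i$, and the results of the parents of $a_m$ converge to $\eta$. By induction, the same holds for the ancestors of any fixed depth. By strong connectivity, $\eta$ is a common fixed point.

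Now choose a step $a_j$, present at time $j$, whose result attains $M_\xi(j)$. Along a subsequence the preceding argument applies and gives a common fixed point $\eta$. At the same times, choose present steps $a'_j$ whose results attain $M_\eta(j)$. Along a further subsequence the argument applies again, with a limit $\eta'$ satisfying $\|\eta'-\eta\|_\eta=\lambda_\eta$.

By Theorem 3.1, $a_j$ and $a'_j$ have a common ancestor of bounded depth. Hence $\eta'=\eta$ and $\lambda_\eta=0$. ∎

Let $\mathbf 1$ denote the vector of ones. In the next result, the Jacobian of $x-G(x)$ is a singular M-matrix wherever it exists.

**Corollary 4.1.** *Let $\Gamma$ be as in Theorem 4.1(i). Let $G:\mathbb R^n\to\mathbb R^n$ be continuous, with a fixed point $z$ and with $G(x+t\mathbf 1)=G(x)+t\mathbf 1$ for all $x$ and $t$. Suppose that $G_i$ is strictly increasing in $x_l$ for $l\in N(i)$ and independent of the other variables. Then every iteration converges to a point $z+t\mathbf 1$.*

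**Proof.** The number $G_i(z+y)-z_i$ lies strictly between the smallest and the largest $y_l$, $l\in N(i)$, unless they all equal it. These maps therefore satisfy (4) for every $\xi\in\mathbb R$. ∎

## 5. Asynchronous iterations for consistent linear systems

Let $G(x)=Tx+f$, where $T$ is any real square matrix and $x=Tx+f$ is solvable. The limit of a convergent iteration is a solution, because every component is updated infinitely often.

A *class* is a strong component $C$ of $\Gamma(T)$. It is *critical* if $\rho(|T_{CC}|)=1$. An index $l$ is *static* if every class reachable from $l$, including its own, is a single index $i$ with $t_{ii}\in\{0,1\}$.

Pott [13, Theorem 5.4] proved that regulated iterations converge if $T\ge0$, the powers of $T$ converge, and every critical class has a positive diagonal entry. The exact condition, for arbitrary signs, is as follows.

**Theorem 5.1.** *Every regulated iteration in the sense of Definition 2.1 converges if and only if*

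*(a) $\rho(|T|)\le1$;*

*(b) every critical class contains an index $i$ with $t_{ii}>0$;*

*(c) $\operatorname{rank}(I-T)^2=\operatorname{rank}(I-T)$.*

For arbitrary update orders we have our main result.

**Theorem 5.2.** *Every iteration in the sense of Definition 2.1 converges if and only if (a), (b) and (c) hold and*

*(d) the signed graph of no critical class admits a closed play;*

*(e) for every class $C$ and every index $l\notin C$ that is not static, the column $T_{Cl}$ lies in the range of $I-T_{CC}$.*

Subtracting a solution, we assume from now on that $f=0$. We first treat a single block. The *length* of a sequence is $\sum_{j\ge0}\|x(j+1)-x(j)\|$.

**Lemma 5.1.** *Suppose that $\rho(|T|)<1$, or that $T$ is irreducible with $\rho(|T|)=1$ and a positive diagonal entry.*

*(i) Regulated iterations converge and satisfy $\|x(j)-x(\infty)\|\le Lq^j\|X(0)\|$, where $L$ and $q<1$ depend only on $T$, $s$ and $c$.*

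*(ii) If $\rho(|T|)<1$ or $\Gamma(T)$ admits no closed play, every iteration has length at most $L\|X(0)\|$, where $L$ depends only on $T$ and $s$.*

**Proof.** After a positive diagonal scaling, the row sums of $|T|$ are less than 1 in the first case and equal to 1 in the second. Using the maximum norm, put

$$
\delta(j)=\min_{z=Tz}\ \max_{j-s\le k\le j}\|x(k)-z\|.
$$

This quantity is nonincreasing, and $\|x(j+1)-x(j)\|\le2\delta(j)$. We claim that

$$
\delta(J_{K+1})\le q_0\,\delta(0) \tag{5}
$$

for suitable constants $K$ and $q_0<1$. In the first case this holds with $K=0$.

In the second case, take $K$ from Theorem 3.1, and let $\mu$ be the least modulus of a nonzero entry of $T$. Subtract a fixed vector so that all values are bounded in modulus by $\delta=\delta(0)$. If a step with index $i$ has result $y$ and arguments $y_l$, then

$$
\delta-\kappa y=\sum_l|t_{il}|\,(\delta-\varepsilon_{il}\kappa y_l),
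$$

and all terms are nonnegative. So an ancestor of depth at most $K$, with inherited colour $\tilde\kappa$ and result $\tilde y$, satisfies $\delta-\kappa y\ge\mu^K(\delta-\tilde\kappa\tilde y)$. If a step inherits both colours, one of them has $\tilde\kappa\tilde y\le0$. Thus alternative (ii) of Theorem 3.1 implies, for the results $y,y'$ of $a,a'$, that

$$
\min\{\kappa y,\kappa'y'\}\le(1-\mu^K)\delta. \tag{6}
$$

If no position satisfies all arcs, take $a=a'$ and $\kappa=\kappa'$ with $\kappa y=|y|$. Then (6) gives (5).

Otherwise the positions satisfying all arcs are a pair $\pm\sigma$, and $T\sigma=\sigma$. Choose $a$ and $a'$ to give the largest and the smallest of the numbers $\sigma_ix_i(k)$ in $X(J_{K+1})$. With $\kappa=\sigma_{p_a}$ and $\kappa'=-\sigma_{p_{a'}}$, alternative (i) fails. By (6), these numbers lie in an interval of length $(2-\mu^K)\delta$. Subtracting a multiple of $\sigma$ gives (5).

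Applying (5) repeatedly shows that $\delta(J_r)$ decays geometrically in $r$. For regulated schedules $J_r\le r(s+c)$, which proves (i).

For (ii) we use induction on $n$. It suffices to bound the length within round $r$ by a constant times $\delta(J_r)$. The step $j^*=J_{r+1}-s-1$ is the first update of some component $i$ in this round. During the steps $J_r+s\le j<j^*$, the values read from $i$ are constant. The other components then perform an iteration with a constant term and the matrix $T_{SS}$, where $S=V\setminus\{i\}$ and $\rho(|T_{SS}|)<1$.

Subtract a fixed vector attaining $\delta(J_r)$. The initial window and the solution of the smaller system are then $O(\delta(J_r))$. By induction, so is the length of these steps. For $n=1$ there are no such steps. At most $2s+1$ steps of the round remain, and each contributes at most $2\delta(J_r)$. ∎

**Proof of Theorems 5.1 and 5.2.** The proof has four parts.

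**I. Sufficiency.** Order the classes so that each reads only itself and earlier classes. We prove by induction that the components converge geometrically under the hypotheses of Theorem 5.1. Under those of Theorem 5.2, we prove that they have finite length and that the static ones are eventually constant.

Let $C$ be the next class, $U$ the union of the earlier classes, and $W=U\cup C$. The limit $z_U$ of $x_U(j)$ is fixed by $T_{UU}$. The matrices $T_{WW}$ and $T_{UU}$ are induced by $T$ on quotient spaces, so they inherit (c). For each of them, the space is therefore the direct sum of the kernel and the range of $I$ minus the matrix. The restriction map $\mathbb R^W\to\mathbb R^U$ is surjective and respects these decompositions. Hence $z_U$ extends to a fixed vector of $T_{WW}$. After subtracting it from $x_W$, we have $x_U(j)\to0$.

Consider a sequence $y(j)\in\mathbb R^C$ that obeys the iteration for $T_{CC}$, except that a vector $r(j)$ is added after step $j$. By linearity, it is the sum of the unperturbed iteration and the iterations started at the times $j+1$ from the windows $(0,\dots,0,r(j))$. Omitting the steps outside $C$ preserves the bounds $s$ and $c$, so Lemma 5.1 applies to each summand. It follows that $y$ converges geometrically if the schedule is regulated and $r(j)\to0$ geometrically. Likewise, $y$ has finite length if (d) holds and $\sum\|r(j)\|<\infty$.

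Taking $y=x_C$ completes the induction for Theorem 5.1.

For Theorem 5.2, let $U'$ be the set of indices in $U$ that are not static. The other components of $x_U$ vanish eventually. By (e), there is a matrix $R$ with $R=T_{CC}R+T_{CU'}$. Put

$$
y(j)=x_C(j)-Rx_{U'}(j).
$$

For large $j$, the corresponding $r(j)$ is linear in $x_{U'}(j-s),\dots,x_{U'}(j+1)$, with bounded coefficients. By the equation for $R$, it vanishes when these vectors coincide. Hence

$$
\|r(j)\|\le\text{const}\sum_{k=j-s}^{j}\|x_{U'}(k+1)-x_{U'}(k)\|,
$$

which is summable. So $y$ and $x_C$ have finite length. If $C=\{i\}$ is static, its other inputs vanish eventually and $t_{ii}\in\{0,1\}$. Then $x_i$ is eventually constant.

**II. Necessity of (b), (c) and (d).** A divergent iteration for a block $T_{CC}$ extends to one for $T$. Start the other components at zero, so that those read by $C$ remain zero, and insert their updates at regular intervals. A regulated iteration remains regulated.

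Thus (b) and (d) follow from Lemma 3.1 and the obvious divergence for the block $(-1)$. The synchronous iteration $x\mapsto Tx$ can be carried out as a regulated iteration. So the powers of $T$ converge, which gives (c).

In the two remaining parts we use the following observation.

(∗) Suppose that $k$ different values of a component $u$ may be read, and that $v\neq u$ reads $u$. Then the next update of $v$ can be given $k$ different results. After at most $k$ updates, $v$ can therefore have taken $k$ different values too.

**III. Necessity of (a).** By Part II we may assume that $T$ is irreducible, with $\rho=\rho(|T|)>1$. The case $n=1$ is clear. For $n\ge2$, scale $T$ so that all row sums of $|T|$ equal $\rho$. Start from a vector that is not fixed. By (∗), there is a finite first phase in which every component takes two values at least some $d>0$ apart.

In each later phase, treat the components one after another, and read the other components only from the preceding phase. Fix $i$ and put $t=t_{ii}$, so that $|t|<\rho$. An update has the form $y\mapsto ty+\beta$, and two values of $\beta$ at least $(\rho-|t|)d$ apart are available. Suitable choices in $k$ successive updates give two maps $y\mapsto t^ky+\gamma^\pm$ with

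$$
\gamma^+-\gamma^-\ge(\rho-|t|)\,d\,(1+|t|+\dots+|t|^{k-1}).
$$

If $|t|\ge1$ and $k$ is large, one of these maps moves the current value by at least $d$. If $|t|<1$, apply them in succession to obtain values $y_0,y_1,y_2$ with

$$
(y_1-y_2)+t^k(y_1-y_0)=\gamma^+-\gamma^-.
$$

Since $(\rho-|t|)/(1-|t|)>1$, one of the two differences has modulus at least $d$ when $k$ is large.

In both cases $k$ depends only on $T$. So the phases have bounded length, and every component varies by at least $d$ in each of them. This is a divergent regulated iteration.

**IV. Necessity of (e).** Assume (a) and (b), and let (e) fail for a class $C$ and an index $w$. Choose $\pi$ with $\pi^{\mathsf T}(I-T_{CC})=0$ and $\pi^{\mathsf T}T_{Cw}\neq0$. Let $U$ now be the set of indices outside $C$ that are reachable from $C$, and put

$$
\varphi(x)=\pi^{\mathsf T}T_{CU}x_U .
$$

If $\varphi(x)\neq0$, the equations of $C$ have no solution for this $x_U$. A Gauss–Seidel sweep through $C$ is then an affine map without fixed points. Its orbits are unbounded, since the Cesàro means of a bounded orbit would accumulate at a fixed point.

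The components of $U$ read only components of $U$. We shall construct an iteration on $U$ consisting of stages with a bounded number of steps. Each stage updates all of $U$, reads no vector older than its own starting vector, and ends with $\varphi\neq0$. This suffices: after the $m$th stage we sweep through $C$ until $\|x_C\|>m$, and then update the remaining components once, all without delays.

Since $w$ is not static, it reaches a class $F$ other than a single index with diagonal entry 0 or 1. Choose $v\in F$, with a loop if $F$ has one. By (a) and (b), $|t_{vv}|<1$. Start from the $v$th unit vector.

*Case $F=\{v\}$.* Here $t_{vv}\neq0$, and each update multiplies $x_v$ by $t_{vv}$. In each stage, first update all of $U$, so that $v$ takes two values. If $w=v$ and $\varphi=0$, update $v$ once more. If $w\ne v$, use (∗) along a path from $w$ to $v$ to obtain two possible results for a final update of $w$. One of them gives $\varphi\ne0$.

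*Case $|F|\ge2$.* We arrange that $x_v\neq(Tx)_v$ at the start of every stage. This holds initially. Update $v$ without delays, so that it takes two values, and then update all of $U$. Use (∗) to give every component of $F$ two values.

Next we give $v$ three values. If $v$ has a loop, an update with fixed readings of the other components has the form $y\mapsto t_{vv}y+\beta$. Two values of $\beta$ are available, and for one of them the current value of $v$ is not fixed. Two such updates give three different values.

If $F$ has no loop, then $\rho(|T_{FF}|)<1$ by (a) and (b). The product $\gamma$ of the entries along a simple cycle through $v$ thus satisfies $0<|\gamma|<1$. Updating around this cycle, with all other readings fixed, applies a map $y\mapsto\gamma y+\beta$ to any available value of $v$. One of the two available values is not fixed, and two circuits give three different values.

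By (∗), we can now give three values to every component of $U$ that reaches $F$. Update $w$ so that $\varphi\neq0$, and finish with an update of $v$. Of its three possible results, at most one gives $\varphi=0$ and at most one gives $x_v=(Tx)_v$. Choose a result that does neither. ∎

**Remark 5.1.** Some restriction on a processor's reading of its own component is indispensable. Without it, the recursion (2) is a regulated iteration for every $T$. It can be made to diverge whenever $T$ is irreducible, $n\ge2$ and $\rho(|T|)=1$.

For the Perron vector problem, (a), (c) and (e) hold automatically. Theorem 5.2 and Example 3.2 give the following.

**Corollary 5.1.** *Let $T\ge0$ be irreducible with $\rho(T)=1$. Every iteration converges if and only if $\Gamma(T)$ has a loop and admits no closed play. In particular, this holds if $T$ has a symmetric zero pattern and a positive diagonal entry.*

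Conditions (a) to (c) can be checked in polynomial time for rational matrices, by rank computations and the M-matrix tests of Ref. [3] applied to the blocks $I-|T_{CC}|$. Condition (d) is of a different nature.

**Theorem 5.3.** *It is coNP-complete to decide, for a rational irreducible stochastic matrix with positive diagonal, whether every iteration converges.*

**Proof.** By Corollary 5.1 and Lemma 3.2, a divergent iteration exists exactly when $\Gamma(T)$ has a rotation. Whether $\theta$ is a rotation depends only on the parities of the integer parts of the $\theta_i$ and on the order of their fractional parts. So the existence of a rotation is in NP.

We reduce from the betweenness problem, which is NP-complete [12]. Given a finite set $Q$ and a nonempty list of triples $(x,y,z)$ of distinct elements, it asks for a linear order of $Q$ in which $y$ lies between $x$ and $z$ for each triple.

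Call an arc *strict* if its lag lies in $(0,1)$. We first construct a graph $H$ whose arcs can all be made strict exactly when the instance is solvable. Take a vertex $o$ and the arcs $(x,o)$ for $x\in Q$. With $\theta_o=0$, these arcs are strict when $\theta_x\in(0,1)$ modulo 2.

For each triple, add a new vertex $u$ and the arcs $(u,x),(y,u),(z,u)$. Taking $\theta_u\in[0,2)$, these are strict exactly when

$$
\theta_x<\theta_u<\min\{\theta_y,\theta_z\}\qquad\text{or}\qquad\max\{\theta_y,\theta_z\}<\theta_u-1<\theta_x .
$$

Add a second such vertex with $x$ and $z$ interchanged. Both vertices can be placed exactly when $\theta_y$ lies strictly between $\theta_x$ and $\theta_z$. Ties among elements that share no triple can be broken arbitrarily. So $H$ has the stated property.

Fix an arc $(a,b)$ of $H$. For every other arc $(a',b')$, take a sequence

$$
z_0=a,\quad z_1=b,\quad z_2,\dots,z_8,\quad z_9=a',\quad z_{10}=b',
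$$

in which $z_2,\dots,z_8$ are new vertices. Add all arcs $(z_k,z_{k+1})$ and $(z_{k+2},z_k)$. This joins the two arcs by a strip of directed triangles. Finally, add all loops. The resulting graph $\Gamma$ is strongly connected. Let $T$ be the stochastic matrix with graph $\Gamma$ and equal nonzero entries in each row.

In a rotation, the lags of a directed triangle sum to 0 or 2, so they are either all zero or all positive. Consecutive triangles of a strip share an arc. Hence a rotation makes all arcs of $H$ strict.

Conversely, suppose that all arcs of $H$ are strict. On each strip we choose lags $\lambda_k$ for the arcs $(z_k,z_{k+1})$, where $\lambda_0$ and $\lambda_9$ are given. Take $\lambda_1,\lambda_8\in(1/2,1)$ with $\lambda_0+\lambda_1>1$ and $\lambda_8+\lambda_9>1$. The sum of six numbers $\lambda_2,\dots,\lambda_7\in(1/2,1)$ can be any number in $(3,6)$. We can therefore arrange that

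$$
\lambda_1+\dots+\lambda_8\equiv\theta_b-\theta_{a'}\pmod 2.
$$

This extends $\theta$ to the strip. Each arc $(z_{k+2},z_k)$ has lag $2-\lambda_k-\lambda_{k+1}\in(0,1)$. So $\Gamma$ has a rotation. ∎

Several questions remain open.

**Rates.** The constant $K$ in Theorem 3.1 comes from a compactness argument. An explicit bound would make the rate per round in (5) explicit.

**Complexity.** When some diagonal entries vanish, fast moves matter. We do not know whether the decision problem then remains in coNP.

**Infinite chains.** Pott's question about countable Markov chains is not covered, since the proof of Theorem 3.1 uses the finiteness of the set of positions.
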